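# Second-Order Bounds on the Log Marginal Likelihood of Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic lower bound on the log marginal likelihood of Gaussian process regression. It is never looser than the conjugate gradient lower bound of Artemev, Burt and van der Wilk or its block-diagonal refinement, and it has the same order of cost. With $m$ inducing points and effective dimension $d$, the log-determinant term of those bounds can be wrong by order $d^2/m$, however the inducing points and blocks are chosen. We reduce this error to $O(d^3\log^2 m/m^2)$ for every kernel and every set of inputs, provided $m\gtrsim d\log m$. A computable upper bound has the same accuracy. An interval of width $\epsilon$ that is certain to contain the log marginal likelihood then costs $\tilde O(n^2+nd^3/\epsilon)$ operations, whereas the earlier bounds can require order $nd^4/\epsilon^2$. We also show that, for $m$ up to order $\sqrt n$, the exponent of $m$ is optimal among all bounds on the log-determinant that cost $O(nm^2)$.

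## 1 Introduction

The hyperparameters of a Gaussian process are usually chosen by maximising the log marginal likelihood (LML). When the number of observations $n$ rules out exact evaluation, a lower bound is an attractive substitute, because an optimiser cannot exploit it by finding hyperparameters at which the LML is overestimated. The bias that remains is governed by the slack in the bound.

The conjugate gradient lower bound (CGLB) of Artemev et al. (2021, Lemma 1) has two sources of slack. The slack in the quadratic term can be removed by running conjugate gradients (CG). The slack in the log-determinant term is fixed by the $m$ inducing points. Titsias (2025), Bui et al. (2025), Bui and Titsias (2025) and Hoxha and Paulin (2026) have tightened this second term, using the diagonal or the diagonal blocks of the covariance left unexplained by the inducing points. We show that these refinements all leave a worst-case error of order at least $d^2/m$, where $d$ is the effective dimension.

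We obtain a better rate at the same order of cost. The error of the block-diagonal bound is nearly equal to an explicit second-order term, whose direct evaluation costs $O(n^2m)$. Our main contribution is a way to enclose this term between two close numbers in $O(nm^2)$ operations. Subtracting the lower number, suitably damped, gives the new bound. The table summarises the results for the log-determinant term when $n$ is large.

| Bound | Worst-case error with $m$ inducing points or $O(nm^2)$ work | Cost of error $\epsilon$ |
|---|---|---|
| CGLB and its refinements (Theorem 2) | $\Omega(d^2/m)$ | $\Omega(nd^4/\epsilon^2)$ |
| This paper (Theorem 1) | $\tilde O(d^3/m^2)$ | $\tilde O(nd^3/\epsilon)$ |
| Any valid bound (Theorem 3) | $\Omega(d^2/m^2)$ | $\Omega(nd^2/\epsilon)$ |

The bound has one new auxiliary parameter, an ordered list of the observations. The list plays a role like that of the inducing points. Every choice gives a valid bound at all hyperparameters, and randomness is used only to find a choice that makes the bound tight. Our results are theoretical, and we report no experiments.

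## 2 Background

This section fixes notation, recalls CGLB, and describes the other available bounds on the log-determinant.

### 2.1 Gaussian Process Regression

Let $y\in\mathbb R^n$ be the observations, $K_{\rm ff}$ the kernel matrix, $\sigma^2>0$ the noise variance, and $K=K_{\rm ff}+\sigma^2I$. We write $\theta$ for the hyperparameters and put $A=K_{\rm ff}/\sigma^2$. With $c=-\frac n2\log(2\pi\sigma^2)$, the LML is

$$\log p(y;\theta)=c-\tfrac12y^\top K^{-1}y-\tfrac12\log|I+A|.$$

Let $d_\lambda=\operatorname{tr}(A(A+\lambda I)^{-1})$. The effective dimension is $d_1$. Throughout, $d$ is any number with $d\ge\max(1,d_1)$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and PSD for positive semi-definite. Costs refer to exact arithmetic. A kernel evaluation has unit cost, and dense factorisations, including the singular value decomposition, have their usual cubic cost. The notation $\tilde O$ hides logarithmic factors.

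### 2.2 The Conjugate Gradient Lower Bound

At most $m$ inducing points, $1\le m\le n$, define a Nyström approximation $Q_{\rm ff}\preceq K_{\rm ff}$. Put

$$Q=Q_{\rm ff}+\sigma^2I,\qquad P=Q_{\rm ff}/\sigma^2,\qquad R=A-P,\qquad \tau=\operatorname{tr}R.$$

Our construction needs only that $0\preceq P\preceq A$ and that $P=FF^\top$ for a known $n\times m$ matrix $F$.

For $v\in\mathbb R^n$, $r=y-Kv$ and $U\in\mathbb R$, define

$$L(v,U)=c-\tfrac12\left(r^\top Q^{-1}r+2y^\top v-v^\top Kv\right)-\tfrac12U.$$

Expanding $r^\top K^{-1}r$ gives

$$\log p(y;\theta)-L(v,U)=\tfrac12r^\top(Q^{-1}-K^{-1})r+\tfrac12\left(U-\log|I+A|\right).\tag{1}$$

The first term on the right lies in $[0,\frac12r^\top Q^{-1}r]$. Any $U\ge\log|I+A|$ therefore yields a lower bound on the LML. CGLB is the choice

$$U_{\rm CGLB}=\log|I+P|+n\log(1+\tau/n).$$

It tightens the choice $\log|I+P|+\tau$ made in sparse variational regression (SGPR; Titsias, 2009).

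### 2.3 Other Bounds on the Log-Determinant

Let $\mathcal B$ partition the observations into blocks of size at most $m$, and let $R_{\mathcal B}$ be the block-diagonal part of $R$. Bui and Titsias (2025) use

$$U_{\mathcal B}=\log|I+P|+\log|I+R_{\mathcal B}|,$$

which costs $O(nm^2)$. Singleton blocks give the bound of Titsias (2025) and Bui et al. (2025), and Hoxha and Paulin (2026) study how to select the blocks. Hadamard's inequality and the arithmetic-geometric mean inequality give $U_{\mathcal B}\le U_{\rm CGLB}$.

We also compare with three further bounds:

$$\begin{aligned}
U_{\rm wf}&=\sup\{\log|I+A'|:A'\succeq P,\ \operatorname{tr}A'=\operatorname{tr}A\},\\
U_{\rm tr}&=\log|I+P|+\operatorname{tr}\left((I+P)^{-1}R\right),\\
U_{\rm V}&=\textstyle\sum_j\log\left(1+A_{jj}-A_{jS_j}(I+A_{S_jS_j})^{-1}A_{S_jj}\right).
\end{aligned}$$

The first is the water-filling bound in the appendix of Artemev et al. (2021). The second is due to Shi et al. (2020) and costs $O(n^2m)$. The third comes from the approximation of Vecchia (1988), in which $S_j$ contains at most $m$ predecessors of $j$ in some ordering. This family includes partial Cholesky factorisation followed by a Vecchia approximation of the residual (Kaminetz and Webber, 2026).

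Bounds based on traces of matrix powers (Bai and Golub, 1997; Sao, 2026) also use second-order information. After preconditioning with $Q$, direct evaluation of even the first two traces costs $O(n^2m)$. Stochastic trace estimators (Gardner et al., 2018; Wenger et al., 2022; Cortinovis and Toni, 2026) can be very accurate, but an individual estimate may fall on either side of the true value.

## 3 Lower Bounds on the Log Marginal Likelihood

We first state the new bound. We then derive it, count its cost, and show how to choose its auxiliary parameters.

### 3.1 Second-Order Lower Bound

Let $N$ be the power of 4 with $2n\le N<8n$. A *list* is a sequence of $N$ indices from $\{1,\dots,n\}$ in which every index occurs. From a list we will construct three numbers $\beta$, $X_-$ and $X_+$, in (4) and (8) below. Set

$$U_+=U_{\mathcal B}-\frac{\max(X_-,0)}{(1+\beta)^2},\qquad U_-=U_{\mathcal B}-X_+.\tag{2}$$

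**Theorem 1.**

*(i) For every kernel, dataset, $\theta$, set of at most $m$ inducing points, partition $\mathcal B$ and list, we have $U_-\le\log|I+A|\le U_+$. For every $v\in\mathbb R^n$,*

$$L(v,U_{\rm CGLB})\le L(v,U_{\mathcal B})\le L(v,U_+)\le\log p(y;\theta)\le L(v,U_+)+\tfrac12r^\top Q^{-1}r+\tfrac12(U_+-U_-).$$

*(ii) The numbers $U_\pm$ can be computed deterministically with $O(nm^2)$ operations and $O(nm)$ memory. For fixed $v$, the bound $L(v,U_+)$ therefore costs $O(n^2+nm^2)$, as CGLB does.*

*(iii) There is an absolute constant $C$ with the following property. Given $\theta$, $d$ and $m\ge Cd\log(2m)$, inducing points and a list can be drawn in $O(nm^2)$ operations so that, for any given $\mathcal B$, with probability at least $0.9$,*

$$U_+-U_-\le C\,\frac{d^3\log^2(2m)}{m^2}.$$

The width $U_+-U_-$ is computed along with the bound, so an unlucky draw can be recognised and repeated. Earlier computable upper bounds on the LML include that of Kim and Teh (2018).

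### 3.2 Bounds on the Log-Determinant Term

Let $H=P(I+P)^{-1}$, and define the second-order term

$$X=\operatorname{tr}(HR)+\tfrac12\|R-R_{\mathcal B}\|_F^2\ \ge0.\tag{3}$$

**Lemma 1.** *If $\beta\ge\|R\|$, then*

$$\frac X{(1+\beta)^2}\le U_{\mathcal B}-\log|I+A|\le X.$$

The part of this lemma involving the Frobenius norm is Proposition 1 of Hoxha and Paulin (2026), who use it to guide the choice of blocks. We include its short proof. The term $\operatorname{tr}(HR)$ is the amount by which Shi et al. (2020) tighten the SGPR log-determinant.

*Proof.* Since $(I+P)^{-1}=I-H$,

$$U_{\mathcal B}-\log|I+A|=\big(\log|I+R_{\mathcal B}|-\log|I+R|\big)+\big(\log|I+R|-\log|I+R^{1/2}(I-H)R^{1/2}|\big).$$

For the first difference, put $E=R-R_{\mathcal B}$, $M_t=I+R_{\mathcal B}+tE$ and $f(t)=\log|M_t|$. The matrix $M_0^{-1}$ is block diagonal and the diagonal blocks of $E$ vanish, so $f'(0)=0$. For $t\in[0,1]$ we have $I\preceq M_t\preceq(1+\beta)I$. Hence $-f''(t)=\|M_t^{-1/2}EM_t^{-1/2}\|_F^2$ lies between $\|E\|_F^2/(1+\beta)^2$ and $\|E\|_F^2$. By Taylor's theorem, $f(0)-f(1)$ lies between half of these two numbers.

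For the second difference, put $M'_t=I+R^{1/2}(I-tH)R^{1/2}$. Again $I\preceq M'_t\preceq(1+\beta)I$. The difference equals

$$\int_0^1\operatorname{tr}\left((M'_t)^{-1}R^{1/2}HR^{1/2}\right)dt,$$

which lies between $\operatorname{tr}(HR)/(1+\beta)$ and $\operatorname{tr}(HR)$. Adding the two estimates proves the lemma. ∎

To use Lemma 1 we need an upper bound on $\|R\|$ and a nearly exact lower bound on $X$. Each entry of $R$ costs order $m$ to form, so we can afford only $O(nm)$ of them. Those entries may carry almost none of $X$. We will instead work with many more entries of matrices whose entries are cheaper.

### 3.3 Bounds on the Second-Order Term

We begin with a way to bound the sum of the entries of a PSD matrix from a few of its blocks. It relies on the Margulis–Gabber–Galil expander graphs.

**Proposition 1** (Hoory et al., 2006, Construction 8.1 and Theorem 8.2). *For $p\ge1$, let $\Pi$ be the family of four permutations of $\mathbb Z_p^2$ that send $(a_1,a_2)$ to*

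$$(a_1+2a_2,\,a_2),\quad(a_1+2a_2+1,\,a_2),\quad(a_1,\,a_2+2a_1),\quad(a_1,\,a_2+2a_1+1).$$

*The 8-regular multigraph given by these permutations and their inverses has second eigenvalue at most $5\sqrt2$. Equivalently, with $\kappa=8-5\sqrt2$, any vectors $(z_a)_{a\in\mathbb Z_p^2}$ with mean $\bar z$ satisfy*

$$\kappa\sum_a\|z_a-\bar z\|^2\le\sum_{\pi\in\Pi}\sum_a\|z_a-z_{\pi(a)}\|^2.$$

Expanders have been used to approximate average distances (Barhum et al., 2007) and to sparsify PSD matrices (Bhattacharjee et al., 2023). We use the same idea, applied to sums over segments of the list.

Let $\nu_j\ge1$ be the number of occurrences of index $j$ in the list. For a length $b\in\{1,4,16,\dots,N\}$, cut the list into $J=N/b$ consecutive segments, and label them by $a\in\mathbb Z_{\sqrt J}^2$. Define $w_a\in\mathbb R^n$ by

$$(w_a)_j=\frac{\text{number of occurrences of $j$ in segment $a$}}{\nu_j}.$$

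Each $w_a$ has at most $b$ non-zero entries, and $\sum_aw_a=\mathbf 1$. For a PSD matrix $\Gamma$, set

$$\operatorname{up}_b(\Gamma)=J\sum_aw_a^\top\Gamma w_a,\qquad
\operatorname{err}_b(\Gamma)=\frac J\kappa\sum_{\pi\in\Pi}\sum_a(w_a-w_{\pi(a)})^\top\Gamma(w_a-w_{\pi(a)}).$$

Using the segments whose length is the smallest power of 4 that is at least $m$, also set

$$\beta=\sum_a\left\|W_a^{1/2}RW_a^{1/2}\right\|,\qquad W_a=\operatorname{diag}(w_a).\tag{4}$$

**Lemma 2.** *For every list, $\beta\ge\|R\|$. For every list, length $b$ and PSD matrix $\Gamma$,*

$$\operatorname{up}_b(\Gamma)-\operatorname{err}_b(\Gamma)\le\mathbf 1^\top\Gamma\mathbf 1\le\operatorname{up}_b(\Gamma).$$

*Moreover, $\operatorname{err}_N(\Gamma)=0$.*

*Proof.* We have $R=\sum_aR^{1/2}W_aR^{1/2}$, and the norms of these summands are the terms of (4). The first claim follows from the triangle inequality. For the second, put $z_a=\Gamma^{1/2}w_a$. Then

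$$\operatorname{up}_b(\Gamma)-\mathbf 1^\top\Gamma\mathbf 1=J\sum_a\|z_a\|^2-\Big\|\sum_az_a\Big\|^2=J\sum_a\|z_a-\bar z\|^2.$$

This lies in $[0,\operatorname{err}_b(\Gamma)]$ by Proposition 1. When $b=N$ there is only one segment. ∎

We next write $X$ in terms of such sums. Let $P=\sum_{i\ge1}\ell_iu_iu_i^\top$, with at most $m$ eigenvalues $\ell_i>0$ and orthonormal vectors $u_i$. Put

$$h_i=\frac{\ell_i}{1+\ell_i}\quad(i\ge1),\qquad h_0=\tfrac12,\qquad P_<=\sum_{i:\ \ell_i<1}\ell_iu_iu_i^\top.$$

Define matrices and weights by

$$\Gamma_0=R\circ(R+2P_<),\quad g_0=\tfrac12;\qquad
\Gamma_i=R\circ u_iu_i^\top,\quad g_i=\begin{cases}h_i,&\ell_i\ge1,\\-\ell_ih_i,&\ell_i<1.\end{cases}$$

Every $\Gamma_i$ is PSD by the Schur product theorem. For $i\ge1$ we have $\mathbf 1^\top\Gamma_i\mathbf 1=u_i^\top Ru_i$, while

$$\mathbf 1^\top\Gamma_0\mathbf 1=\|R\|_F^2+2\sum_{i:\ \ell_i<1}\ell_i\,u_i^\top Ru_i.$$

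Now $\operatorname{tr}(HR)=\sum_{i\ge1}h_iu_i^\top Ru_i$, $\|R-R_{\mathcal B}\|_F^2=\|R\|_F^2-\|R_{\mathcal B}\|_F^2$ and $h_i-\ell_i=-\ell_ih_i$. Therefore

$$X=\sum_{i\ge0}g_i\,\mathbf 1^\top\Gamma_i\mathbf 1-\tfrac12\|R_{\mathcal B}\|_F^2.\tag{5}$$

If $\ell_i\ge1$ then $h_i\ge\frac12$, and if $\ell_i<1$ then $\ell_i\le2h_i$. It follows that

$$|g_i|\le2h_i^2\qquad\text{for all }i\ge0.\tag{6}$$

Including $P_<$ in $\Gamma_0$ has two effects, and the improved rate depends on both. The weight of a small eigenvalue falls from order $h_i$ to order $h_i^2$. In addition, $\Gamma_0$ can be handled through $R+P_<$, which differs from $A$ by a matrix of rank at most $2d$.

We divide the work between the terms of (5) in proportion to $h_i$. Let $D=\sum_{i\ge0}h_i=\frac12+\operatorname{tr}H$, and let

$$b_i=\text{the smallest of }1,4,16,\dots\text{ that is at least }\min\left(N,\ m^2h_i/D\right).\tag{7}$$

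Finally, define

$$\begin{gathered}
\widehat X=\sum_{i\ge0}g_i\operatorname{up}_{b_i}(\Gamma_i)-\tfrac12\|R_{\mathcal B}\|_F^2,\\
X_-=\widehat X-\sum_{i:\ g_i>0}g_i\operatorname{err}_{b_i}(\Gamma_i),\qquad
X_+=\widehat X+\sum_{i:\ g_i<0}|g_i|\operatorname{err}_{b_i}(\Gamma_i).
\end{gathered}\tag{8}$$

*Proof of Theorem 1(i).* Lemma 2 and (5) give $X_-\le X\le X_+$. Since $X\ge0$, also $\max(X_-,0)\le X$. As $\beta\ge\|R\|$, Lemma 1 gives $U_-\le\log|I+A|\le U_+$. The inequalities for the LML follow from (1) and $U_+\le U_{\mathcal B}\le U_{\rm CGLB}$. ∎

### 3.4 Implementation

None of the matrices $\Gamma_i$ is formed explicitly.

*Proof of Theorem 1(ii).* A thin singular value decomposition of $F$ gives the $\ell_i$ and $u_i$ in $O(nm^2)$ operations. The blocks of $R_{\mathcal B}$, their determinants and their Frobenius norms cost $O(nm^2)$ in total. So does $\beta$, which involves $O(n/m)$ principal submatrices of $R$ of order less than $4m$.

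By (7),

$$\sum_{i\ge0}b_i\le\sum_{i\ge0}\left(1+4m^2h_i/D\right)\le6m^2.\tag{9}$$

For each $i$, evaluating $\operatorname{up}_{b_i}(\Gamma_i)$ and $\operatorname{err}_{b_i}(\Gamma_i)$ requires $w_a^\top\Gamma_iw_{a'}$ for at most $5N/b_i$ pairs $(a,a')$.

*Terms with $i\ge1$.* Put $x=w_a\circ u_i$ and $x'=w_{a'}\circ u_i$. Then

$$w_a^\top\Gamma_iw_{a'}=x^\top Ax'-(F^\top x)^\top(F^\top x').$$

Both vectors have at most $b_i$ non-zero entries, so this costs $O(b_i^2+b_im)$. Summing over the pairs gives $O(Nb_i+Nm)$. Summing over $i$ gives $O(Nm^2)$, by (9).

*The term $i=0$.* Suppose that $k$ of the $\ell_i$ are at least 1. An entry of

$$G=R+P_<=A-\sum_{i:\ \ell_i\ge1}\ell_iu_iu_i^\top$$

costs $O(k+1)$. Write $P_<=F_<F_<^\top$, where $F_<$ has at most $m$ columns. Since $\Gamma_0=G\circ G-P_<\circ P_<$,

$$w_a^\top\Gamma_0w_{a'}=w_a^\top(G\circ G)w_{a'}-\operatorname{tr}\left[(F_<^\top W_aF_<)(F_<^\top W_{a'}F_<)\right],$$

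where $W_a=\operatorname{diag}(w_a)$ now refers to segments of length $b_0$. This costs $O((k+1)b_0^2+b_0m^2)$ per pair, and $O(N(k+1)b_0+Nm^2)$ in total. Each of the $k$ large eigenvalues has $h_i\ge h_0$, and so $b_i\ge b_0$. Thus (9) gives $(k+1)b_0\le6m^2$.

The pairs can be processed one at a time, with entries generated as needed, so $O(nm)$ memory suffices. Evaluating $L(v,U_+)$ requires in addition one product with $K$ and one solve with $Q$. ∎

### 3.5 Selecting the Auxiliary Parameters

Call a random list *balanced* if its multiplicities satisfy

$$R_{jj}/\nu_j\le2\tau/N\qquad\text{for all }j,\tag{10}$$

and its order is uniformly random. Such a list is easy to draw. If $\tau=0$, any multiplicities will do. Otherwise, start from $\nu_j=\max(1,\lceil NR_{jj}/(2\tau)\rceil)$. These numbers sum to at most $n+N/2\le N$, so we may increase them until they sum to $N$, and then shuffle.

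We recall two standard inequalities.

**Proposition 2.** *(a) (Hoeffding, 1963, Theorem 4; see Gross and Nesme, 2010, for matrices.) Draw $b$ matrices uniformly from a finite population. The expectation of a convex function of their sum is no larger without replacement than with replacement.*

*(b) (Tropp, 2015, Theorem 4.1.1.) For symmetric $b\times b$ matrices $B_t$ and independent uniform signs $\varepsilon_t$,*

$$\mathbb E\Big\|\sum_t\varepsilon_tB_t\Big\|\le\Big(2\log(2b)\,\Big\|\sum_tB_t^2\Big\|\Big)^{1/2}.$$

**Lemma 3.** *For a balanced list and a fixed PSD matrix $\Gamma$,*

$$\mathbb E\operatorname{err}_b(\Gamma)\le\frac{12N}b\sum_j\frac{\Gamma_{jj}}{\nu_j},\qquad
\mathbb E\beta\le2\|R\|+\frac{16\tau\log(8m)}m.$$

*Proof.* Attach the vector $\Gamma^{1/2}e_j/\nu_j$ to each occurrence of $j$, where $e_j$ is the $j$th coordinate vector. Then $z_a=\Gamma^{1/2}w_a$ is the sum of the vectors in segment $a$. Centre the $N$ vectors, which leaves differences $z_a-z_{a'}$ unchanged. The sum $V$ of their squared norms is then at most $\sum_j\Gamma_{jj}/\nu_j$.

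After shuffling, each centred vector has expected squared norm $V/N$, and vectors at distinct positions have expected inner product $-V/(N(N-1))$. For $a\ne a'$, the difference $z_a-z_{a'}$ has $b$ coefficients equal to $1$ and $b$ equal to $-1$. Hence $\mathbb E\|z_a-z_{a'}\|^2=2bV/(N-1)$, and

$$\mathbb E\operatorname{err}_b(\Gamma)\le\frac J\kappa\cdot4J\cdot\frac{2bV}{N-1}=\frac{8N}{\kappa(N-1)}\,JV\le12JV,$$

because $N\ge4$ and $\kappa>0.92$.

For $\beta$, the segment length satisfies $m\le b<4m$. Attach the matrix $R^{1/2}e_je_j^\top R^{1/2}/\nu_j$ to each occurrence of $j$. These $N$ matrices are PSD, have rank at most one, and sum to $R$. By (10), each has norm at most $2\tau/N$. Each term of (4) is the norm of a sum of $b$ of them, drawn without replacement.

Let $Y=B_1+\dots+B_b$ be the corresponding sum with replacement, and put $x=\mathbb E\|Y\|$. By Proposition 2(a), $\mathbb E\beta\le Jx$. We have $\mathbb EY=R/J$ and $\sum_tB_t^2\preceq(2\tau/N)Y$. The ranges of the $B_t$ span at most $b$ dimensions. Symmetrisation, Proposition 2(b) applied conditionally on the $B_t$, and Jensen's inequality give

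$$x\le\frac{\|R\|}J+2\,\mathbb E\Big\|\sum_t\varepsilon_tB_t\Big\|
\le\frac{\|R\|}J+\sqrt{\frac{16\tau\log(2b)}N\,x}
\le\frac{\|R\|}J+\frac x2+\frac{8\tau\log(2b)}N.$$

Thus $Jx\le2\|R\|+16\tau\log(2b)/b$, which implies the claim. ∎

We can now bound the width for arbitrary inducing points.

**Lemma 4.** *For any $P$ and $\mathcal B$, a balanced list satisfies*

$$\mathbb E(U_+-U_-)\le\frac{36\,\tau d\,(\tau+6d)}{m^2}+4X\left(\|R\|+\frac{8\tau\log(8m)}m\right).$$

*Moreover, $X\le\|R\|(d+\tau/2)$.*

*Proof.* We have $X_-\le\max(X_-,0)\le X$ and $1-(1+\beta)^{-2}\le2\beta$. Hence (2) gives

$$U_+-U_-\le(X_+-X_-)+2\beta X.\tag{11}$$

Since $P\preceq A$, we have $\operatorname{tr}H\le d_1\le d$. Consequently $D\le3d/2$ and $\operatorname{tr}P_<\le2d$. Lemma 3 and (10) give

$$\mathbb E\operatorname{err}_{b_i}(\Gamma_i)\le\frac{24\tau}{b_i}\quad(i\ge1),\qquad
\mathbb E\operatorname{err}_{b_0}(\Gamma_0)\le\frac{24\tau(\tau+4d)}{b_0}.$$

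By (8), $X_+-X_-=\sum_i|g_i|\operatorname{err}_{b_i}(\Gamma_i)$. Terms with $b_i=N$ vanish. For the others, (6) and (7) give $|g_i|/b_i\le2h_iD/m^2$. Therefore

$$\mathbb E(X_+-X_-)\le\frac{48\tau D}{m^2}\left(\operatorname{tr}H+\frac{\tau+4d}2\right)\le\frac{36\,\tau d\,(\tau+6d)}{m^2}.$$

The number $X$ does not depend on the list, so (11) and Lemma 3 prove the first claim. The second follows from $\operatorname{tr}(HR)\le d\|R\|$ and $\|R-R_{\mathcal B}\|_F^2\le\|R\|_F^2\le\tau\|R\|$. ∎

For the inducing points we use recursive ridge leverage score sampling.

**Proposition 3** (Musco and Musco, 2017, Theorem 3 and Section 4). *There are an absolute constant $C_0$ and a randomised algorithm with the following property. Given $\lambda>0$, with probability at least $0.95$ the algorithm selects at most $M=C_0(1+d_\lambda)\log(2+d_\lambda)$ training inputs, using $O(nM^2)$ operations, whose Nyström approximation satisfies $\|R\|\le\lambda$.*

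The form of $M$ covers the case $d_\lambda<1$. In that case one runs their algorithm on $A\oplus\lambda I_2$, which raises $d_\lambda$ by one, and discards the two extra indices.

*Proof of Theorem 1(iii).* Let $C_1=\max(2C_0,3)$ and $\lambda=C_1d\log(2m)/m$. Taking $C\ge C_1$ ensures that $\lambda\le1$. Then $d_\lambda\le d/\lambda$ and $d/\lambda\ge1$, so

$$M\le2C_0(d/\lambda)\log(3d/\lambda)\le m.$$

Run the algorithm of Proposition 3. If it exceeds its budget, stop it and use arbitrary inducing points. Then draw a balanced list.

With probability at least $0.95$ we have $\|R\|\le\lambda$. Since also $R\preceq A$, the $j$th largest eigenvalue of $R$ is at most $\min(\lambda,\lambda_j(A))$. Hence

$$\tau\le\sum_j\frac{2\lambda\,\lambda_j(A)}{\lambda+\lambda_j(A)}=2\lambda d_\lambda\le2d,\qquad X\le2\lambda d.\tag{12}$$

On this event, Lemma 4 bounds the expected width over the list by

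$$\frac{576\,d^3}{m^2}+8\lambda d\left(\lambda+\frac{16d\log(8m)}m\right)=O\!\left(\frac{d^3\log^2(2m)}{m^2}\right).$$

By Markov's inequality, the width exceeds twenty times this value with probability at most $0.05$. ∎

**Remark 1.** The estimate adapts to the spectrum. Suppose that $\|R\|\le\lambda\le1$ and $m\ge d_\lambda\log(8m)$. Lemma 1 and (12) bound the error of $U_{\mathcal B}$ by $2\lambda d$. Lemma 4 bounds the expected error of $U_+$ by $O(\lambda d\,(\lambda+d/m))$.

**Remark 2.** If $d$ is unknown, one can try $\lambda=1,\frac12,\frac14,\dots$ down to $1/m$ and keep the narrowest interval. This multiplies the cost of selection by $O(\log m)$.

### 3.6 The Quadratic Term

We select $v$ as Artemev et al. (2021) do, by CG with preconditioner $Q$. When $\|R\|\le1$ we have $Q\preceq K\preceq2Q$. After $t$ steps from $v=0$, the usual convergence estimate (Saad, 2003, Section 6.11) gives

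$$r^\top Q^{-1}r\le2r^\top K^{-1}r\le8\left(\frac{\sqrt2-1}{\sqrt2+1}\right)^{2t}y^\top K^{-1}y\le8\cdot30^{-t}\,\frac{\|y\|^2}{\sigma^2}.$$

Let $0<\epsilon\le d$. By Theorem 1, some $m=\tilde O(d^{3/2}\epsilon^{-1/2})$ and $t=O(\log(2+\|y\|^2/(\sigma^2\epsilon)))$ give an interval of width at most $\epsilon$ with probability at least $0.9$. The interval contains the LML in every case. The total cost is

$$\tilde O\left(n^2+nd^3/\epsilon\right).$$

If the required $m$ exceeds $n$, a Cholesky factorisation is within this cost.

## 4 Comparison with Other Bounds

We now show that the earlier bounds cannot attain the rate in Theorem 1, even with optimal auxiliary parameters. We then state a limit that applies to every bound.

### 4.1 Earlier Bounds

For SGPR, a lower bound on the error in terms of the discarded eigenvalues is known (Burt et al., 2020; see also Xun, 2026). To cover block and Vecchia bounds as well, we use a matrix whose Frobenius norm is spread over all of its entries.

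**Theorem 2.** *Let $1\le d\le m$, and let $n$ be a power of two with $n\ge32m(8+\log(2n))$. There is a PSD matrix $A$ with $\frac{16}{17}d\le d_1\le d$ for which each of $U_{\rm CGLB}$, $U_{\mathcal B}$, $U_{\rm wf}$, $U_{\rm tr}$ and $U_{\rm V}$ is at least*

$$\log|I+A|+\frac{d^2}{128\,m}.$$

*This holds for every $P$ of rank at most $m$ with $0\preceq P\preceq A$, every partition into blocks of size at most $m$, and every ordering and choice of conditioning sets of size at most $m$.*

Every PSD matrix is the Gram matrix of a linear kernel. By (1), the corresponding bounds on the LML have slack at least $d^2/(256m)$ for all $y$ and $v$.

*Proof.* Put $k=16m$ and $\mu=d^2/(16k)$. Let $\Phi$ consist of $k$ distinct columns of the $n\times n$ Walsh–Hadamard matrix with entries $\pm1$, and set $A=\frac d{kn}\Phi\Phi^\top$. Then $A_{jj}=d/n$, and $A$ has $k$ non-zero eigenvalues, all equal to $d/k\le1/16$. This gives the stated range for $d_1$. Since $x-\log(1+x)\ge x^2/4$ on $[0,1]$,

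$$\log|I+A|\le d-4\mu.\tag{13}$$

Choose the columns uniformly at random. An off-diagonal entry of $\Phi\Phi^\top$ is the sum of one of the $n-1$ non-trivial Walsh characters over the chosen set. By Hoeffding's inequality for sampling without replacement, each such sum exceeds $\sqrt{2k\log(2n)}$ in magnitude with probability at most $1/n$. We may therefore fix the columns so that $A_{ij}^2\le2d^2\log(2n)/(kn^2)$ whenever $i\ne j$. Over the diagonal together with any $m$ further entries in each row, we then have

$$\sum A_{ij}^2\le\frac{d^2}n+\frac{2md^2\log(2n)}{kn}\le\mu.\tag{14}$$

Every admissible $P$ satisfies

$$\|P\|_F^2+\operatorname{tr}(PR)=\operatorname{tr}(PA)\le m(d/k)^2=\mu.\tag{15}$$

We apply $\log|I+B|\ge\operatorname{tr}B-\frac12\|B\|_F^2$, which holds for PSD $B$, to each bound in turn.

- Since $0\preceq R_{\mathcal B}\preceq A_{\mathcal B}$, (14) gives $\|R_{\mathcal B}\|_F^2\le\mu$. Thus $U_{\rm CGLB}\ge U_{\mathcal B}\ge d-\frac12\|P\|_F^2-\frac12\|R_{\mathcal B}\|_F^2\ge d-\mu$.
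- Taking $A'=P+(\tau/n)I$ gives $U_{\rm wf}\ge d-\|P\|_F^2-\tau^2/n\ge d-2\mu$.
- Since $H\preceq P$, (15) gives $U_{\rm tr}\ge d-\frac12\|P\|_F^2-\operatorname{tr}(PR)\ge d-\mu$.
- The $j$th term of $U_{\rm V}$ is $\log(1+x_j)$, where $0\le x_j\le A_{jj}$ and $x_j\ge A_{jj}-\sum_{i\in S_j}A_{ij}^2$. Hence (14) gives $U_{\rm V}\ge d-\mu$.

By (13), each bound exceeds $\log|I+A|$ by at least $2\mu=d^2/(128m)$. ∎

### 4.2 Arbitrary Bounds

**Theorem 3.** *Let $d\ge1$ and $dn\le q\le n^2/104$. Consider an adaptive, possibly randomised, algorithm that reads at most $q$ entries of $A$. Suppose that for every PSD matrix $A$ of trace $d$, its output satisfies $U\ge\log|I+A|$ with probability one. Then for some such $A$,*

$$\mathbb E\,U-\log|I+A|\ge\frac{nd^2}{416\,q}.$$

The proof is in Appendix A. A matrix of trace $d$ has $d_1\le d$, and an algorithm of cost $O(nm^2)$ reads $O(nm^2)$ entries. Its worst-case error is therefore $\Omega(d^2/m^2)$ whenever $d\le m$ and $m$ is at most a small constant times $\sqrt n$. In this range Theorem 1 is optimal up to a factor of $d\log^2m$, and the exponent of $m$ cannot be improved. Theorem 3 concerns the log-determinant computation alone, and says nothing about methods that use all $n^2$ entries for it.

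## 5 Conclusion

At the same order of cost as CGLB, the worst-case slack in a lower bound on the LML can be reduced from order $d^2/m$ to order $d^3/m^2$, up to logarithms. No assumption on the kernel or the inputs is needed, and the remaining slack is certified by the same computation.

The improvement has limits. The correction is heavily damped when $\|R\|$ is large, so little gain should be expected when $m$ is below the effective dimension. A fixed list gives a valid bound for all $\theta$, but the guarantee on its width applies at the $\theta$ for which the auxiliary parameters were drawn. The objective can also jump when a segment length changes or an eigenvalue $\ell_i$ crosses 1, which matters for gradient-based training. Whether the factor of $d$ between Theorems 1 and 3 can be removed remains open.

## Appendix A: Proof of Theorem 3

We use matrices made of constant blocks, as Bhattacharjee et al. (2023) do for deterministic eigenvalue approximation. Put $\eta=d/n$. To a partition of the indices, associate the matrix whose entry is $\eta$ for two indices in the same part and $0$ otherwise. It is PSD with trace $d$. There are finitely many such matrices, so for almost every random seed the algorithm is valid on all of them. Fix such a seed.

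Let $k=\lceil12q/n\rceil$, so that $d\le k\le13q/n\le n/8$. Colour the indices independently and uniformly with $k$ colours, and let $A$ be the matrix of the colour classes. As the algorithm runs, join two indices whenever their entry is read and is non-zero. The connected components of this graph are monochromatic. A *merge* is a query that joins two different components.

**The number of merges.** The weight of a component is the number of endpoints of zero answers that lie in it. Weights never decrease, they add under merges, and their total is at most $2q$. Call a component heavy if its weight is at least $k/2$, and light otherwise.

Given the answers so far, the colours of the components are uniform among the assignments that respect the zero answers. Given also the colours of all other components, the colour of a light component is uniform on more than $k/2$ values. A query involving a light component is thus a merge with probability at most $2/k$. The expected number of such merges is at most $2q/k$.

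By induction, a heavy component whose formation involved $t$ merges between two heavy components has weight at least $(t+1)k/2$. A light component involves no such merges. There are therefore at most $4q/k$ of them.

The expected total number of merges is at most $6q/k\le n/2$. Hence the expected number of components at termination is at least $n/2$.

**A second consistent matrix.** Let $A'$ be the matrix of the final components. It agrees with every answer, so the algorithm returns the same $U$ on $A'$. It follows that $U\ge\log|I+A'|$.

Suppose that a colour class splits into components of sizes $s_1,\dots,s_p$. Its contribution to $\log|I+A'|-\log|I+A|$ is

$$\sum_{j=1}^p\log(1+\eta s_j)-\log\Big(1+\eta\sum_{j=1}^ps_j\Big).$$

This is non-decreasing in each $s_j$, so it is at least

$$\chi(p)=p\log(1+\eta)-\log(1+\eta p).$$

The function $\chi$ is convex on $[0,\infty)$ and vanishes at $0$ and $1$. It is therefore non-decreasing on $[1,\infty)$. Applying Jensen's inequality over the colours and the colouring, and using $n/(2k)\ge1$, we obtain

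$$\begin{aligned}
\mathbb E\big[U-\log|I+A|\big]&\ge k\,\chi\!\left(\frac n{2k}\right)=\frac n2\log\left(1+\frac dn\right)-k\log\left(1+\frac d{2k}\right)\\
&\ge\frac{d^2}{16k}-\frac{d^2}{4n}\ge\frac{d^2}{32k}\ge\frac{nd^2}{416\,q}.
\end{aligned}$$

Averaging over the seed shows that some colouring attains this value. ∎

## References

A. Artemev, D. R. Burt and M. van der Wilk (2021). Tighter bounds on the log marginal likelihood of Gaussian process regression using conjugate gradients. arXiv:2102.08314.

Z. Bai and G. H. Golub (1997). Bounds for the trace of the inverse and the determinant of symmetric positive definite matrices. *Annals of Numerical Mathematics* 4.

K. Barhum, O. Goldreich and A. Shraibman (2007). On approximating the average distance between points. *APPROX-RANDOM*.

R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva and D. P. Woodruff (2023). Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. arXiv:2305.05826.

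T. D. Bui, M. Ashman and R. E. Turner (2025). Tighter sparse variational Gaussian processes. arXiv:2502.04750.

T. D. Bui and M. K. Titsias (2025). Sparse Gaussian processes: structured approximations and Power-EP revisited. arXiv:2507.02377.

D. R. Burt, C. E. Rasmussen and M. van der Wilk (2020). Convergence of sparse variational inference in Gaussian processes regression. *JMLR* 21.

A. Cortinovis and D. Toni (2026). Detecting when one probe vector is enough for preconditioned log-determinant approximation. arXiv:2601.05778.

J. R. Gardner, G. Pleiss, D. Bindel, K. Q. Weinberger and A. G. Wilson (2018). GPyTorch: blackbox matrix-matrix Gaussian process inference with GPU acceleration. *NeurIPS*.

D. Gross and V. Nesme (2010). Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.

W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.

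S. Hoory, N. Linial and A. Wigderson (2006). Expander graphs and their applications. *Bulletin of the AMS* 43.

M. Hoxha and D. Paulin (2026). Geometry-aware block selection for sparse variational Gaussian processes. arXiv:2610.28256.

E. Kaminetz and R. J. Webber (2026). Everything is Vecchia: unifying low-rank and sparse inverse Cholesky approximations. arXiv:2603.05709.

H. Kim and Y. W. Teh (2018). Scaling up the Automatic Statistician: scalable structure discovery using Gaussian processes. *AISTATS*.

C. Musco and C. Musco (2017). Recursive sampling for the Nyström method. arXiv:1605.07583.

Y. Saad (2003). *Iterative Methods for Sparse Linear Systems*, 2nd edition. SIAM.

P. Sao (2026). What trace powers reveal about log-determinants: closed-form estimators, certificates, and failure modes. arXiv:2601.12612.

J. Shi, M. K. Titsias and A. Mnih (2020). Sparse orthogonal variational inference for Gaussian processes. *AISTATS*.

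M. K. Titsias (2009). Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*.

M. K. Titsias (2025). New bounds for sparse variational Gaussian processes. arXiv:2502.08730.

J. A. Tropp (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8.

A. V. Vecchia (1988). Estimation and model identification for continuous spatial processes. *JRSS B* 50.

J. Wenger, G. Pleiss, P. Hennig, J. P. Cunningham and J. R. Gardner (2022). Preconditioning for scalable Gaussian process hyperparameter optimization. *ICML*.

H. Xun (2026). Spectral and directional approximation in sparse variational Gaussian processes. arXiv:2612.24419.
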